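# A SHORT PROOF OF A CORRECTED ORACLE PROPERTY FOR MODAL REGRESSION IN THE PARTIALLY LINEAR ADDITIVE MODEL WITH MISSING RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia and Wang stated an oracle property for double-SCAD modal regression in a partially linear additive model with responses missing at random. We derive the convergence rate, sparsity and a normal limit from one linearization of the score. Imputation is handled by the Efron–Stein inequality, so no condition on its bandwidth is needed. The proof covers every smoothness order $r>1/2$ up to the spline order. Besides the usual regularity conditions, it assumes identifiability, a response probability bounded below, a smooth modal kernel, a standard imputation kernel and, when $r\le1$, bounded bivariate covariate densities. The original normality statement is false as printed: its covariance is incorrect and a bias term is missing. We correct both and give counterexamples.

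2020 Mathematics Subject Classification: 62G08, 62G20.

Keywords and phrases: missing response, modal regression, SCAD penalty, oracle property, Efron–Stein inequality.

## 1. Introduction

Consider the partially linear additive model

$$Y=X^T\beta_0+\sum_{l=1}^d g_{0l}(Z^{(l)})+\varepsilon, \tag{1}$$

where $X\in\mathbb R^p$, $Z=(Z^{(1)},\dots,Z^{(d)})\in[0,1]^d$, and $p,d$ are fixed. Some coordinates of $\beta_0$ and some functions $g_{0l}$ vanish. An estimator has the oracle property if it finds these zeros and estimates the other coefficients as though the zeros were known.

Fan and Li [1] introduced the SCAD penalty and proved this property in parametric models. For additive splines, Wang et al. [2] treated concave quasi-likelihoods with smoothness above 2. Boente and Martínez [3] treated unpenalized bounded losses with smoothness at least 1. The modal loss of Yao et al. [4] was combined with variable selection by Zhao et al. [5] and, for model (1) with complete data, by Lv et al. [6]. Kernel imputation of estimating functions appears in Zhou et al. [7] and Zhao and Xue [8]. Xia and Wang [9] joined these methods and stated the oracle property as their Theorems 3.1–3.3.

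The argument of [9] follows the scheme of [1]. It expands the objective on a sphere for the rate, expands the partial derivatives for sparsity, and then expands two systems of equations and eliminates the spline coefficients. Our proof rests on two observations. First, imputation only reweights the respondents, and the weighted averages obey the same variance bound as independent averages. Second, one expansion of the score against an arbitrary test function gives all three theorems. We need no consistency result for the kernel smoother, no entropy bound and no expansion of the estimated spline coefficients.

Theorem 3.3 of [9] cannot be proved literally, as Section 4 shows. We prove it with the correct covariance and an explicit bias, and determine exactly when the bias can be omitted. Section 3 lists the differences in the hypotheses.

The individual tools are known. Imputation is viewed as weighting by Lin and Han [10], among others, and Sharpnack [11] applies the Efron–Stein inequality to nearest-neighbour matching. Our covering argument is of the kind used for kernel regression in [12]. Working with first-order conditions in a ball of local curvature follows Loh [13], the sparsity step is that of [1], and partialling out is as in Robinson [14]. Lemma 5.3 uses Demko's band-matrix argument [15]; see also Huang [16]. The bias phenomenon is known for least squares from Rice [17] and Donald and Newey [18].

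## 2. Variable Selection

Let $O_i=(Y_i,X_i,Z_i,\delta_i)$, $i=1,\dots,n$, be independent and identically distributed. The response $Y_i$ is seen only when $\delta_i=1$, and we then call $i$ a respondent. We assume that $\delta$ and $Y$ are independent given $(X,Z)$, and put $\pi=P(\delta=1\mid X,Z)$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the norm of $L^2[0,1]$. Positive constants $c,C$ do not depend on $n$.

We use splines of degree $m$ with $K$ interior knots. Call a function $f$ of $Z^{(l)}$ *centred* if $Ef(Z^{(l)})=0$. Let $\psi_l$ be an $L^2[0,1]$-orthonormal basis of the centred splines. Centring removes the collinearity among the $d$ sets of B-splines; Remark 5.5 treats uncentred splines. The objective of [9] depends only on the fitted functions, so the choice of basis is immaterial. In our basis its norm $\|\gamma_l\|_{H_l}$ equals $|\gamma_l|$.

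Stack the vectors $\psi_l(Z^{(l)})$ into $\Psi$, and put $S=(X^T,\Psi^T)^T$ and $\theta=(\beta^T,\gamma^T)^T$. The *blocks* $\theta_j$ of $\theta$ are $\beta_1,\dots,\beta_p,\gamma_1,\dots,\gamma_d$.

Let $\phi=\phi_h$ be the modal kernel, with $h$ fixed, and let $Q_i=\phi\{\delta_i(Y_i-S_i^T\theta)\}$. The objective of [9] is

$$\eta(\theta)=\sum_{i=1}^n\Big\{Q_i+(1-\delta_i)\sum_{k=1}^n\omega_k(Z_i)Q_k\Big\}-n\sum_{j=1}^{p+d}p_{\lambda_j}(|\theta_j|),$$

where

$$\omega_k(z)=\frac{\kappa\{(z-Z_k)/h_1\}}{\sum_{i}\delta_i\,\kappa\{(z-Z_i)/h_1\}},$$

and $\omega_k(z)=0$ if the denominator vanishes. The SCAD penalty $p_\lambda(x)$ is continuous and nondecreasing, equals $\lambda x$ on $[0,\lambda]$, and is constant on $[a\lambda,\infty)$ for a fixed $a>2$. We use nothing else about it.

Since $Q_k$ is constant when $\delta_k=0$, interchanging the sums gives, up to a term free of $\theta$,

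$$\frac{\eta(\theta)}n=\frac1n\sum_{k=1}^n w_k\,\phi(Y_k-S_k^T\theta)-\sum_jp_{\lambda_j}(|\theta_j|),\qquad w_k=\delta_k\Big\{1+\sum_i(1-\delta_i)\omega_k(Z_i)\Big\}. \tag{2}$$

The proofs in [9] use instead the factor $\delta_k\{1+(1-\delta_k)\omega_k\}$, which equals $\delta_k$. We cover that complete-case version too, by allowing $\kappa\equiv0$.

## 3. Theoretical Property

Suppose that exactly $\beta_{01},\dots,\beta_{0s}$ and $g_{01},\dots,g_{0t}$ are nonzero. We call these blocks *active* and mark them by the subscript $a$. Write $r=\nu+\alpha$, with $\nu$ an integer and $0<\alpha\le1$. Let $H_r$ consist of the functions on $[0,1]$ whose $\nu$th derivative is Hölder of order $\alpha$. Put

$$\tau=n^{-r/(2r+1)},\qquad F=E\{\phi''(\varepsilon)\mid X,Z\},\qquad G=E\{\phi'(\varepsilon)^2\mid X,Z\}.$$

Our conditions are as follows.

**(A-1)** Each $g_{0l}$ is centred and belongs to $H_r$, where $1/2<r\le m+1$.

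**(A-2)** Each $Z^{(l)}$ has a density between $c$ and $C$ on $[0,1]$. If $r\le1$, each pair $(Z^{(l)},Z^{(l')})$ with $l<l'\le t$ has a bounded density.

**(A-3)** $X$ is bounded. For all $b\in\mathbb R^p$ and all centred $f_l\in L^2[0,1]$,
$$E\Big\{b^TX+\sum_lf_l(Z^{(l)})\Big\}^2\ge c\Big(|b|^2+\sum_l\|f_l\|^2\Big).$$

**(A-4)** The ratio of the largest to the smallest knot spacing is bounded, and $K\asymp n^{1/(2r+1)}$.

**(A-5)** $F\le-c$.

**(A-6)** $E\{\phi'(\varepsilon)\mid X,Z\}=0$, and $\phi',\phi'',\phi'''$ are bounded.

**(A-7)** $\pi\ge\pi_0>0$. Either $\kappa\equiv0$, or $\kappa$ is nonnegative, bounded, compactly supported and bounded away from zero near the origin.

Remark 5.4 adds the Gaussian kernel to (A-7). The inequality in (A-3) expresses identifiability. It holds, for example, if $E\operatorname{Var}(X\mid Z)$ is positive definite and $Z$ has a joint density between $c$ and $C$. The first assumption controls $b$. The second makes variances comparable with those under independent uniform coordinates.

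These conditions differ from (C-1)–(C-9) of [9] in four ways.

1. We state several requirements that are implicit there: identifiability, $\pi\ge\pi_0$, $r\le m+1$, the exact order of $K$, and bounds on the derivatives in the Taylor expansion. Our Theorem 3.1 assumes $\lambda_{\max}=\max_j\lambda_j\to0$, as the proof in [9] does. The term $a_n$ in the rates of [9] is then eventually zero.
2. In [9], $F$ and $G$ are defined with $\delta\varepsilon$ in place of $\varepsilon$. Example 4.1 shows that this must be changed. For symmetric $\phi$, the mean-zero condition in (A-6) is the same with either argument.
3. We specify a class of imputation kernels, which [9] leaves open. We also add the bivariate condition in (A-2), used only in Theorem 3.3 and only when $r\le1$.
4. We drop the continuity assumptions, the asymptotic equality of adjacent knot spacings and the bandwidth condition (C-9). Any nonrandom sequence $h_1>0$ is allowed.

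**Theorem 3.1.** *Assume (A-1)–(A-7) and $\lambda_{\max}\to0$. There is a $\hat\theta$ that is a local maximizer of $\eta$ with probability tending to one and satisfies, with $\hat g_l=\psi_l^T\hat\gamma_l$,*

(i) $|\hat\beta-\beta_0|=O_p(\tau)$;

(ii) $\|\hat g_l-g_{0l}\|=O_p(\tau)$ *for* $l=1,\dots,d$.

The next two theorems apply to every $\hat\theta$ with these properties.

**Theorem 3.2.** *Assume also that $\lambda_{\min}/\tau\to\infty$, where $\lambda_{\min}=\min_j\lambda_j$. With probability tending to one,*

(i) $\hat\beta_k=0$ *for* $k>s$;

(ii) $\hat g_l=0$ *for* $l>t$.

Inside an expectation, $(w,X,Z,\varepsilon)$ denotes the first observation together with its weight. Put $g_0=\sum_lg_{0l}(Z^{(l)})$ and

$$\Phi=E(wF\Psi_a\Psi_a^T),\qquad \Xi=E(wF\Psi_aX_a^T),\qquad \check X=X_a-\Xi^T\Phi^{-1}\Psi_a,$$

$$\Sigma_n=E(wF\check X\check X^T),\qquad \Omega_n=E(w^2G\check X\check X^T),\qquad B_n=\Sigma_n^{-1}E(wF\check Xg_0).$$

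Thus $\check X$ is the residual of $X_a$ after projection on the active splines, for the inner product $\langle f,f'\rangle=-E(wFff')$. Let $\xi_n$ be the projection of $X_a$, for the same inner product, on all sums of centred $L^2$ functions of $Z^{(1)},\dots,Z^{(t)}$.

**Theorem 3.3.** *Under the conditions of Theorem 3.2, the matrices $\Sigma_n$, $\Sigma_n^{-1}$ and $\Omega_n$ are bounded. Along any sequence of sample sizes on which $\Sigma_n\to\Sigma_a$ and $\Omega_n\to\Omega_a$,*

$$\sqrt n\,(\hat\beta_a-\beta_{0a}-B_n)\xrightarrow{d}N(0,\Sigma_a^{-1}\Omega_a\Sigma_a^{-1}).$$

*The term $B_n$ may be omitted if and only if $\sqrt nB_n\to0$. This holds if the additive components of $\xi_n$ satisfy a Hölder condition of some order greater than $1/2$, uniformly in $n$.*

The matrices in [9] also depend on $n$, through the spline basis. By boundedness, every subsequence contains one to which the theorem applies. When $w=\delta$ the inner product is fixed and the splines become dense, so $\check X$ converges in $L^2$ and the matrices converge along the whole sequence. In that case $\xi_n$ is also fixed, and its smoothness is the analogue of condition (C6) in [2].

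## 4. Examples

The following examples satisfy our conditions and those of [9]. In both, $p=d=s=t=1$, $\beta_0=1$, $g_{01}(z)=z^4-1/5$ and $r=4$. We use cubic splines with equally spaced knots, the standard normal density $\phi$, $h_1=n^{-1/3}$ and $\lambda_j=n^{-1/4}$. The variables $Z\sim U(0,1)$, $\varepsilon\sim N(0,1)$, $\delta$ and a symmetric random sign $\sigma$ are independent. Hence $F<0$ and $G>0$ are constants.

**Example 4.1 (the covariance).** Let $X=\sigma$ and $0<\pi<1$. Then $\check X=X$ and $B_n=0$. Since $(Ew)^2=(Ew\delta)^2\le\pi Ew^2$, every limiting variance in Theorem 3.3 is at least $G/(\pi F^2)$. The variance printed in [9] is

$$\frac{\pi G}{\{\pi F+(1-\pi)\phi''(0)\}^2}\le\frac{\pi G}{F^2}<\frac{G}{\pi F^2},$$

because $\phi''(0)\le F<0$. The printed formula credits nonrespondents with curvature $\phi''(0)$, although their terms $Q_i$ are constant.

The printed curvature condition has the same defect. For $\pi=1/2$ it holds for every error law, since $\sup\phi''<|\phi''(0)|$. This includes $\varepsilon=\pm2$ with equal probabilities, for which $\beta_0$ locally *minimizes* the expected modal criterion.

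**Example 4.2 (the bias).** Let $\delta\equiv1$ and $X=\sigma+f(Z)$, with $f$ continuous. Let $\Pi$ be the $L^2[0,1]$ projection on the centred splines, and put $e_n=g_{01}-\Pi g_{01}$. Then

$$B_n=\frac{\int_0^1fe_n}{1+\|f-\Pi f\|^2}.$$

On each knot interval $e_n$ is a monic quartic. By scaling, $\int|e_n|\ge cK^{-4}$. The functionals $f\mapsto\sqrt n\int fe_n$ on $C[0,1]$ therefore have norms at least $c\sqrt K\to\infty$. By the uniform boundedness principle, some fixed continuous $f$ makes $\sqrt nB_n$ unbounded. For this $f$, Theorem 3.3 shows that $\sqrt n(\hat\beta-\beta_0)$ is not even bounded in probability.

## 5. Proof of Theorems

Besides Lyapunov's central limit theorem, we use the following textbook facts.

*Splines* [19, 20]. Under (A-4), the B-splines $N_k$ are nonnegative and sum to one. They satisfy $N_kN_{k'}=0$ for $|k-k'|>m$, $\int N_k\le C/K$, and $\|\sum_kb_kN_k\|^2\asymp|b|^2/K$. A function in $H_r$, $r\le m+1$, is within $CK^{-r}$ of a spline in the supremum norm, with $C$ proportional to its Hölder constant.

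*The Efron–Stein inequality* [21, Theorem 3.1]. Let $T$ be a square-integrable function of independent observations, and let $T^{-j}$ not depend on the $j$th one. Then $E|T-ET|^2\le\sum_jE|T-T^{-j}|^2$. Summing over coordinates extends this to vectors and matrices.

Write $P_n$ for the sample average, so that $P_n(wU)=n^{-1}\sum_iw_iU(O_i)$.

**Lemma 5.1.** (i) $E(w_1^3\mid O_1)\le C$.

(ii) *Let $U$ be a bounded nonrandom vector or matrix function of one observation, possibly depending on $n$. Then*

$$P_n(wU)-E(wU)=O_p(\|U\|_\infty/\sqrt n).$$

*The same holds with $w$ replaced by $f_n(w)$, where $f_n$ is 1-Lipschitz and $f_n(0)=0$.*

**Proof.** (i) We may assume $\delta_1=1$ and $\kappa\not\equiv0$. Condition on $O_1$ and all covariates. Only points within $Ch_1$ of $Z_1$ contribute to $w_1$. Divide that ball into a bounded number of cells, so small that $\kappa\{(z-z')/h_1\}\ge c$ whenever $z,z'$ share a cell.

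A cell containing $N$ of the other observations, $M$ of them respondents, contributes at most $CN/(1+M)$ to $w_1$. The variable $M$ stochastically dominates $M'\sim\mathrm{Bin}(N,\pi_0)$, and the binomial formula gives

$$E\frac1{(1+M)^{3}}\le E\frac6{(M'+1)(M'+2)(M'+3)}\le\frac6{\pi_0^3(N+1)^3}.$$

This proves (i).

(ii) Let $w_k^{-j}$ be the weights computed without observation $j$, with $w_j^{-j}=0$. In (2), each nonrespondent shares out one unit of weight, or none if its denominator vanishes. Deleting a nonrespondent therefore removes at most one unit. Deleting a respondent $j$ removes $w_j$, does not decrease any other weight, and does not increase the total. In either case,

$$\sum_k|w_k-w_k^{-j}|\le1+2w_j.$$

So $P_n\{f_n(w)U\}$ changes by at most $(1+2w_j)\|U\|_\infty/n$. Its mean is $E\{f_n(w)U\}$ by exchangeability. The Efron–Stein inequality and (i) finish the proof. $\square$

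We record the consequences of the conditions. By (A-4) and $r>1/2$,

$$\tau\asymp K^{-r}\asymp\sqrt{K/n},\qquad K/\sqrt n\to0.$$

Centring at most doubles a uniform approximation error. We can thus choose $\gamma_{0l}$ with $\|g_{0l}-\psi_l^T\gamma_{0l}\|_\infty\le C\tau$, and with $\gamma_{0l}=0$ for $l>t$. Put $\theta_0=(\beta_0^T,\gamma_0^T)^T$ and $R=g_0-\Psi^T\gamma_0$. Every spline $f=\sum_k b_kN_k$ satisfies $\|f\|_\infty\le|b|\le C\sqrt K\|f\|$. Hence

$$|R|\le C\tau,\qquad |S|\le C\sqrt K. \tag{3}$$

The weights are functions of $\mathcal D=(X_i,Z_i,\delta_i)_{i\le n}$. Because responses are missing at random, the errors are independent given $\mathcal D$, and $\varepsilon_i$ has its conditional law given $(X_i,Z_i)$. Thus for bounded $V=V(X,Z)$,

$$E\{w\phi'(\varepsilon)V\}=0,\qquad E\{w\phi''(\varepsilon)V\}=E(wFV)=-E(qV),$$

where $q=-F\,E(w\mid X,Z)$. Since $w\ge\delta$, Lemma 5.1(i) and (A-5)–(A-7) give $c\le q\le C$. By (A-2) and (A-3),

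$$A=E(qSS^T)\ \text{ has all its eigenvalues in }[c,C]. \tag{4}$$

At $\theta=\theta_0+u$ the residual is $\varepsilon+R-S^Tu$. The next lemma is the only expansion that we need.

**Lemma 5.2.** *Let $V=V_n(X,Z)$ be a bounded nonrandom vector function. Then*

$$P_n\{w\phi'(\varepsilon+R-S^Tu)V\}=P_n\{w\phi'(\varepsilon)V\}-E(qVR)+E(qVS^T)u+O_p(1)\|V\|_\infty(\tau^2+|u|^2), \tag{5}$$

*where the $O_p(1)$ term is uniform over all $u$.*

**Proof.** Put $\Delta=R-S^Tu$. By (A-6),

$$|\phi'(\varepsilon+\Delta)-\phi'(\varepsilon)-\phi''(\varepsilon)\Delta|\le C\Delta^2.$$

By Lemma 5.1, (3) and (4), $P_n(wSS^T)$ has operator norm at most $C+O_p(K/\sqrt n)$. Also $P_nw\le1$. Hence $P_n(w\Delta^2)\le O_p(1)(\tau^2+|u|^2)$, which bounds the remainder.

For the linear term, apply Lemma 5.1 to $\phi''(\varepsilon)VR$ and $\phi''(\varepsilon)VS^T$. Replacing their weighted averages by expectations costs at most $O_p(1)\|V\|_\infty(\tau/\sqrt n+\tau|u|)$, which is within the stated bound. $\square$

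**Proof of Theorem 3.1.** Let $L(u)=P_n\{w\phi(\varepsilon+R-S^Tu)\}$. Take $V=S$ in (5), so that the left side is $-\nabla L(u)$. The first term on the right is $O_p(\tau)$ by Lemma 5.1. The second is $O(\tau)$, because $|E(qRS^Tv)|\le C\tau|v|$ by (3), (4) and the Cauchy–Schwarz inequality. Since $\sqrt K\tau\to0$,

$$\nabla L(u)=-Au+O_p(1)(\tau+\sqrt K|u|^2)\quad\text{uniformly in }u. \tag{6}$$

Let $\hat u$ maximize $\eta(\theta_0+u)$ over the ball $|u|\le n^{-1/4}$. For large $n$, all active blocks have norm greater than $a\lambda_{\max}$ throughout this ball, so their penalties are constant. The inactive blocks of $\theta_0$ are zero. Shrinking $\hat u$ towards zero therefore cannot increase the penalty, so it cannot increase $L$. It follows that $\hat u^T\nabla L(\hat u)\ge0$. By (4), (6) and $\sqrt Kn^{-1/4}\to0$,

$$c|\hat u|\le O_p(\tau)+o_p(1)|\hat u|.$$

Thus $|\hat u|=O_p(\tau)=o_p(n^{-1/4})$. With probability tending to one $\hat u$ is interior, and $\hat\theta=\theta_0+\hat u$ is then a local maximizer of $\eta$. Finally, $\|\hat g_l-g_{0l}\|$ and $|\hat\gamma_l-\gamma_{0l}|$ differ by at most $C\tau$. So (i) and (ii) together are equivalent to $|\hat u|=O_p(\tau)$. $\square$

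**Proof of Theorem 3.2.** Put $\hat u=\hat\theta-\theta_0$. By (6), both $|\hat u|$ and $|\nabla L(\hat u)|$ are $O_p(\tau)$. With probability tending to one, both are less than $\lambda_{\min}$ and $\hat\theta$ is a local maximizer. Suppose that on this event an inactive block $\hat u_j$ is nonzero. Near it the penalty is the differentiable function $\lambda_j|u_j|$. Stationarity gives $|\nabla_jL(\hat u)|=\lambda_j$, a contradiction. $\square$

**Lemma 5.3.** *The eigenvalues of $-\Sigma_n$ lie in $[c,C]$. Moreover $E|\check X|^2\le C$, $\|\check X\|_\infty\le C\sqrt K$, and $\|\check X\|_\infty K/\sqrt n\to0$.*

**Proof.** For $b\in\mathbb R^s$ write $b^T\check X=S^Tv$, where $|v|\ge|b|$. A projection residual is no longer than the original vector, so (4) gives

$$c|v|^2\le E\{q(b^T\check X)^2\}\le E\{q(b^TX_a)^2\}\le C|b|^2.$$

Together with (3), this proves the first three assertions. If $r>1$, the last follows because $K^3/n\to0$.

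For $r\le1$ we show that $\check X$ is bounded. Write one of its coordinates as $\check x=x-\sum_{l\le t}f_l(Z^{(l)})$. The last display gives $\|f_l\|\le C$. Fix $l$ and write $N_k=N_k(Z^{(l)})$. Since $N_k-EN_k$ is a centred spline, orthogonality gives

$$E(q\check xN_k)=E(q\check x)\,EN_k=O(1/K).$$

By (A-2), $E(qxN_k)$ and $E(qf_{l'}N_k)$ for $l'\ne l$ are also $O(1/K)$, uniformly in $k$. Hence so is $E(qf_lN_k)$.

Let $f_l=\sum_kb_kN_k$ and $\Gamma=\big(KE(qN_kN_{k'})\big)_{k,k'}$. We have shown that $\Gamma b$ has bounded entries. The eigenvalues of $\Gamma$ lie in a fixed interval $[c_1,C_1]$ with $c_1>0$, so

$$\Gamma^{-1}=C_1^{-1}\sum_{i\ge0}(I-\Gamma/C_1)^i.$$

Each row of the $i$th power has at most $2im+1$ nonzero entries, each of size at most $(1-c_1/C_1)^i$. Thus $\Gamma^{-1}$ has bounded absolute row sums, and $\|f_l\|_\infty\le\max_k|b_k|\le C$. $\square$

**Proof of Theorem 3.3.** With probability tending to one, the inactive blocks of $\hat u$ vanish. So do the active blocks of $\nabla L(\hat u)$, because their penalties are locally constant. Take $V=\check X$ and $u=\hat u$ in (5). The left side is zero, since $\check X$ is a linear function of the active coordinates of $S$. From $E(q\check X\Psi_a^T)=0$ we get

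$$E(q\check XR)=-\Sigma_nB_n,\qquad E(q\check XS^T)\hat u=-\Sigma_n(\hat\beta_a-\beta_{0a}).$$

The remainder is $O_p(\|\check X\|_\infty K/n)=o_p(n^{-1/2})$ by Lemma 5.3. Therefore

$$\sqrt n\,\Sigma_n(\hat\beta_a-\beta_{0a}-B_n)=\frac1{\sqrt n}\sum_{i=1}^nw_i\phi'(\varepsilon_i)\check X_i+o_p(1). \tag{7}$$

Given $\mathcal D$, the summands are independent with mean zero. The Lyapunov sum of their third absolute moments has expectation at most $Cn^{-1/2}E(w^3|\check X|^3)\le C\sqrt{K/n}\to0$.

The conditional covariance of the normalized sum is $P_n(w^2G\check X\check X^T)$. Replacing $w$ by $\min(w,T)$ changes it in mean norm by at most $CE(w^3|\check X|^2)/T\le C/T$. Lemma 5.1(ii), with $f_n(w)=\min(w,T)^2/(2T)$ and $T^2=\sqrt n/K$, then gives

$$P_n(w^2G\check X\check X^T)=\Omega_n+O_p(1/T+TK/\sqrt n)=\Omega_n+o_p(1).$$

By Lyapunov's theorem, the conditional characteristic function of the normalized sum converges in probability to that of $N(0,\Omega_a)$. Dominated convergence removes the conditioning, and (7) gives the stated limit. Since $B_n$ is nonrandom, it may be omitted exactly when $\sqrt nB_n\to0$.

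Finally, $X_a-\xi_n$ is orthogonal to $R$, and $\check X-(X_a-\xi_n)$ is the residual of $\xi_n$ after projection on the active splines. If the components of $\xi_n$ are uniformly Hölder of order $\alpha'\in(1/2,1]$, this residual has $L^2$ norm $O(K^{-\alpha'})$. Hence

$$\sqrt n|B_n|\le C\sqrt n\,\tau K^{-\alpha'}\le CK^{1/2-\alpha'}\to0.\qquad\square$$

The proofs are complete. Two variants of the estimator need only small changes.

**Remark 5.4 (Gaussian imputation kernel).** Only Lemma 5.1(i) uses the shape of $\kappa$. For $\kappa(v)=e^{-|v|^2/2}$, use coordinates $v=(z-Z_1)/h_1$ and treat the unit ball as one cell. Divide its complement into finitely many cones in which $v^Tv'\ge0.9|v||v'|$. Divide each cone into cells $1.5^k<|v|\le1.5^{k+1}$, and order its observations by $|v|$.

The nonrespondents preceding the first respondent contribute at most 1 each, and their number is dominated by a geometric variable. Let $v$ be a later nonrespondent, and let $v'$ be the first respondent or any respondent in the cell of $v$. Then $|v|^2-|v-v'|^2\ge0.3|v|$. So the later nonrespondents in the $k$th cell contribute at most $2\exp(-0.15\cdot1.5^k)N/(1+M)$. Minkowski's inequality gives Lemma 5.1(i).

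**Remark 5.5 (uncentred splines).** Suppose that $t\ge1$ and that (A-3) holds with $(1,X^T)^T$ in place of $X$. Keep the active blocks centred, require the inactive splines to have integral zero, and attach an intercept to the first spline block. Near $\theta_0$ the intercept is an unpenalized active coordinate, and (4) still holds. The proofs apply with $X_a$ enlarged by the constant 1.

The resulting point is also a local maximizer over all uncentred splines. Indeed, any nearby point can be brought to this form by moving constants into the first block, which preserves the fit and does not increase the penalty.
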